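# When the Accumulated Variance of Gradients in SGD Decreases with the Mini-batch Size: Sharp Thresholds for Smooth Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Qian and Klabjan conjectured that, given the initial weights and the learning rates, the variance of the gradient in stochastic gradient descent (SGD) decreases with the mini-batch size $b$. They proved this for linear regression. We treat arbitrary finite sums of smooth losses and study the *accumulated variance*, the sum of the variances over the iterations weighted by the learning rates.

Let the sample losses be convex with $\ell$-Lipschitz gradients, and let the learning rates be at most $\alpha$. Increasing the mini-batch size from $b$ to $b+1$ never increases the accumulated variance if $\alpha\ell\le 2/(2+\sqrt{b+1})$. Doubling it never does if $\alpha\ell\le2-\sqrt2$. The part of the accumulated variance caused by the current mini-batch is non-increasing in $b$ if $\alpha\ell\le1/2$. These statements hold in every dimension and for every number of iterations, and in this generality none of the three thresholds can be improved. They follow from three inequalities which, for a constant learning rate below $2/\ell$, describe up to closure all the accumulated variances that two mini-batch sizes can produce on one convex problem.

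For non-convex losses with curvature in $[-m,\ell]$, the comparison of two fixed mini-batch sizes holds up to training time $\frac1{2m}\log\frac1{\alpha\ell}-O(1)$. This horizon is optimal up to the additive constant.

## 1 Introduction

The mini-batch size is the main control that a practitioner has over the noise in SGD. At fixed weights its effect is elementary, since the variance of the gradient estimator is roughly proportional to $1/b$. During training, however, the weights themselves depend on $b$. Two runs with different mini-batch sizes visit different points, and the run with the smaller size may visit points where the sample gradients agree better. This competing effect has been measured in neural networks (Jastrzebski et al., 2020).

Qian and Klabjan (2020) formulated the resulting question. They fix only the initial weights and the learning rates, and they conjecture that the variance of the stochastic gradient in each iteration decreases with $b$. They prove it for linear regression. For two-layer linear networks with Gaussian inputs, they prove it above an unspecified mini-batch size that depends on the iteration. Both proofs need the gradient to be a polynomial in the weights, and more general models are left open.

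We address this question for general smooth losses. At a single iteration, no restriction on a constant learning rate makes the conjecture true for all smooth convex losses. Once the variance is summed over training, however, the conjecture becomes true below explicit learning rates, and we find these rates exactly. The result covers logistic, softmax and Huber regression, among other models. It needs no strong convexity and no assumption on the size of the noise.

The main idea is to draw the smaller mini-batch inside the larger one. For sizes $b$ and $b+1$, the two estimators then differ by order $1/b$ at common weights. This is also the order of the relative gain from the extra sample, so the comparison comes down to constants. Smoothness limits how much difference in variance a given separation of the runs can produce, and convexity forces the runs to use up their separation in producing it. Combined with a bound on the correlation of the two runs, this argument turns out to lose nothing.

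Our contributions are the following.

- For any finite sum of smooth losses, we compare the accumulated variances of two mini-batch sizes under an explicit condition on the learning rates (Theorems 1 and 2). For convex losses the condition does not involve the number of iterations. We also approximate the variance by a quantity computed along gradient descent (Theorem 3).
- We bound the share of the variance carried by the iterations at which the original conjecture fails. For convex losses, we give conditions under which it holds at every iteration, or at all late iterations (Theorem 4).
- For convex losses and a constant learning rate below $2/\ell$, we prove that our inequalities characterize the attainable accumulated variances up to closure (Theorem 5). The thresholds are therefore exact (Corollary 2).
- We show that the summation over iterations cannot be dropped in general, and that the logarithmic horizon for non-convex losses is optimal up to an additive constant (Theorem 6).

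Section 2 discusses earlier work. Section 3 states the results, and Section 4 lists open questions. All proofs are in Appendix A.

## 2 Literature Review

The closest work is Qian and Klabjan (2020). Their theorem for linear regression holds at every iteration and for all learning rates, so it is stronger than ours on that model. Their networks are trained on Gaussian samples, which is outside our finite-sum setting. Bordelon and Pehlevan (2021) show that the expected loss at a fixed iteration decreases with the mini-batch size for least squares with Gaussian features. Jain et al. (2018) give a detailed analysis of mini-batching for least squares. Both analyses use the closed recursion for second moments that quadratic losses provide.

For general smooth losses, the standard theory bounds the variance from above by expressions that decrease with $b$ (Bottou et al., 2018; Gower et al., 2019). Such bounds do not order the actual variances of two runs. Diffusion limits describe the fluctuations as the learning rate tends to zero; see Zantedeschi and Muthuraman (2026) for a recent treatment. We know of no earlier comparison of the variances of consecutive mini-batch sizes that holds for all smooth convex losses at a fixed learning rate.

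Several of our tools are known.

- Coupling two runs of SGD and applying co-coercivity is the basis of stability analysis (Hardt et al., 2016). Our Lemma 1 is a dissipation inequality in the sense of Hu and Lessard (2017).
- Nested samples are a standard coupling in multilevel Monte Carlo (Giles, 2015).
- Lemma 2 is the finite-population counterpart of the maximal correlation bound of Dembo et al. (2001). It combines the classical spectrum of the inclusion matrices of subsets with the tensorization argument of Witsenhausen (1975).
- Our examples use the interpolation theorem of Taylor et al. (2017) and the common device of storing the time in an extra coordinate. The path in Lemma 4 adapts the motion of Alexander (1985), which performs a contraction continuously by using additional dimensions.

## 3 Analysis

Let $L=\frac1n\sum_{i=1}^nL_i$ be a loss on $\mathbb R^p$, and write $[n]=\{1,\dots,n\}$. We fix initial weights $w_0$ and learning rates $\alpha_t>0$, neither depending on $b$. SGD draws independent uniform subsets $\mathcal B_t^b\subseteq[n]$ of size $b$ and sets
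$$
w_{t+1}^b=w_t^b-\alpha_tg_t^b,\qquad g_t^b=\frac1b\sum_{i\in\mathcal B_t^b}\nabla L_i(w_t^b).
$$
For a random vector $X$, let $\operatorname{var}X=\mathbb E\|X-\mathbb EX\|^2$. Expectations are over all mini-batches. Define
$$
c_b=\frac{n-b}{b(n-1)},\qquad \sigma^2(w)=\frac1n\sum_{i=1}^n\|\nabla L_i(w)-\nabla L(w)\|^2 .
$$
At fixed weights $w$, the mini-batch gradient has variance $c_b\sigma^2(w)$ (Qian and Klabjan, 2020, Lemma 1). The variance in the conjecture is therefore
$$
V_t^b:=\operatorname{var}g_t^b=N_t^b+R_t^b,\qquad N_t^b=c_b\,\mathbb E\sigma^2(w_t^b),\qquad R_t^b=\operatorname{var}\nabla L(w_t^b).
$$
The term $N_t^b$ is caused by the current mini-batch, and $R_t^b$ is inherited from the earlier ones. Given a horizon $T$, the *accumulated variance* is
$$
V^b=\sum_{t<T}\alpha_tV_t^b ,
$$
and $N^b$ and $R^b$ are defined in the same way. For a constant learning rate, comparing accumulated variances is the same as comparing their averages over the iterations.

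**Definition 1.** Let $\ell>0$ and $0\le m\le\ell$. A differentiable function $f$ has *curvature in $[-m,\ell]$* if $f+\frac m2\|\cdot\|^2$ and $\frac\ell2\|\cdot\|^2-f$ are convex. A *problem* consists of a dimension $p$, initial weights, and losses $L_1,\dots,L_n$ with curvature in $[-m,\ell]$. It is *convex* if $m=0$, that is, if each $L_i$ is convex with $\ell$-Lipschitz gradient. We set
$$
\alpha=\max_{t<T}\alpha_t,\qquad \tau=\sum_{t<T}\alpha_t,\qquad \kappa=\alpha\ell\,e^{2m\tau}.
$$

We call $\tau$ the training time. For a convex problem, $\kappa=\alpha\ell$ at every horizon.

We compare two sizes $1\le b<B<n$. The size $n$ needs no comparison because its variance is zero. We use the constants
$$
\rho=\sqrt{c_B/c_b},\qquad \epsilon=\sqrt{1-\rho^2},\qquad \beta=1/c_B,\qquad \kappa_0=\frac{2}{2+\sqrt{B/(B-b)}} .
$$
Since $\epsilon^2=\frac{n(B-b)}{B(n-b)}$ and $\beta\ge B$, we have
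$$
\epsilon^2\ge\frac{B-b}{B},\qquad \beta\epsilon^2\ge B-b. \tag{1}
$$

### 3.1 Accumulated Variance for Smooth Losses

A *coupling* of two runs from $w_0$ draws a pair of mini-batches in each iteration, with the correct marginals and independently of the past. Lemma 1 bounds the difference between the sample gradients of the two runs by the difference between their updates.

**Lemma 1.** *Let $u_t,v_t$ be coupled runs with stochastic gradients $g_t,g_t'$. Then*
$$
2\sum_{t<T}\alpha_t\,\mathbb E\,\frac1n\sum_{i=1}^n\|\nabla L_i(u_t)-\nabla L_i(v_t)\|^2\le\kappa\sum_{t<T}\alpha_t\,\mathbb E\|g_t-g_t'\|^2 .
$$

In the *nested coupling*, $\mathcal B_t^b$ is a uniform subset of size $b$ of $\mathcal B_t^B$. Lemma 2 limits the correlation between the two runs, however nonlinear the dynamics is. For $x,y\ge0$, let
$$
Q(x,y)=x+y-2\rho\sqrt{xy}=(\sqrt y-\rho\sqrt x)^2+\epsilon^2x .
$$

**Lemma 2.** *Under the nested coupling, let the vector $X$ be a function of $(\mathcal B_s^b)_{s<t}$ and the vector $Y$ a function of $(\mathcal B_s^B)_{s<t}$. Then $\mathbb E\|X-Y\|^2\ge Q(\operatorname{var}X,\operatorname{var}Y)$.*

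For $q=(N,R,N',R')\in[0,\infty)^4$, define
$$
\Phi_\kappa(q)=(2-\kappa)\,Q(R,R')+(2\beta-\kappa)\big(\sqrt{N'}-\rho\sqrt N\big)^2 .
$$
Let $\mathcal K$ be the set of all such $q$ that satisfy
$$
2R\le\kappa(N+R),\qquad 2R'\le\kappa(N'+R'),\qquad \Phi_\kappa(q)\le\kappa\epsilon^2N. \tag{2}
$$
For $\kappa<2$, the function $\Phi_\kappa$ is a linear function minus non-negative multiples of $\sqrt{NN'}$ and $\sqrt{RR'}$. It is therefore convex and positively homogeneous, and $\mathcal K$ is a closed convex cone.

**Theorem 1.** *For every problem and horizon with $\kappa<2$, we have $(N^b,R^b,N^B,R^B)\in\mathcal K$.*

Theorem 1 reduces the comparison of two runs to a question about four numbers. Solving it gives the monotonicity result.

**Theorem 2.** *Consider any problem and horizon with $\kappa<2$.*

*(a) If $\kappa\le\beta(1-\rho)$, and in particular if $\kappa\le(B-b)/2$, then $N^B\le N^b$.*

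*(b) If $\kappa\le\kappa_0$, then $V^B\le V^b$.*

**Corollary 1.** *For every convex problem and every horizon, the following hold.*

- *If $\alpha\ell\le1/2$, then $N^1\ge N^2\ge\dots\ge N^n$, and $V^B\le V^b$ whenever $B\ge4b/3$.*
- *If $\alpha\ell\le2-\sqrt2$, then $V^B\le V^b$ whenever $B\ge2b$.*
- *If $\alpha\ell\le2/(2+\sqrt{b+1})$, then $V^1\ge V^2\ge\dots\ge V^{b+1}$.*

For $m>0$, the condition $\kappa\le\kappa_0$ reads $\tau\le\frac1{2m}\log\frac{\kappa_0}{\alpha\ell}$.

Qian and Klabjan also sought to express the variance through the initial weights, the learning rates and $b$. The gradient descent iterates $w_t^n$ depend only on the first two. Theorem 3 shows that $V_t^b\approx c_b\sigma^2(w_t^n)$, with a relative error that, for convex problems, does not grow with the horizon.

**Theorem 3.** *For every problem and horizon with $\kappa<2$, and every $b\in[n]$,*
$$
\sum_{t<T}\alpha_t\Big(\sqrt{V_t^b}-\sqrt{c_b}\,\sigma(w_t^n)\Big)^2\le\frac{\kappa}{2-\kappa}\,V^b .
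$$

**Remark 1.** Theorems 1–3 use the curvature bounds only between pairs of iterates. For twice continuously differentiable losses, it suffices that $-mI\preceq\nabla^2L_i\preceq\ell I$ on a convex set containing all iterates that the runs can reach. In this form they apply to networks of any architecture with smooth activations and a smooth loss.

**Remark 2.** For convex problems and a constant learning rate, Theorems 1–3 also hold with momentum. If $d_{t+1}=\theta d_t+(1-\theta)g_t$ and $w_{t+1}=w_t-\alpha d_{t+1}$, with $d_0=0$ and $0\le\theta<1$, one takes $\kappa=\alpha\ell\frac{1+\theta}{1-\theta}$.

### 3.2 Individual Iterations

We now return to the conjecture in its original form. Part (a) of Theorem 4 says that, for small $\kappa$, it can fail only at iterations that carry little of the variance. Parts (b) and (c) concern square-summable and constant learning rates, respectively.

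**Theorem 4.**

*(a) For every problem and horizon,*
$$
\sum_{t<T:\ V_t^B>V_t^b}\alpha_tV_t^b\le2\kappa\sqrt{\frac{B}{B-b}}\;V^b .
$$

*(b) Let the problem be convex, and let $0<\sigma_-\le\sigma(w)\le\sigma_+$ at every point that the run of size $b$ can reach. If $2\ell^2\sum_{t\ge0}\alpha_t^2\le\kappa_0\,\sigma_-^2/\sigma_+^2$, then $V_t^B\le V_t^b$ for every $t$.*

*(c) Let the problem be convex, and let $L$ be strongly convex with minimizer $w^*$ and $\sigma(w^*)>0$. If the learning rate is a constant $\alpha<\kappa_0/\ell$, then $V_t^B<V_t^b$ for all sufficiently large $t$.*

### 3.3 The Exact Range of the Variances

In this subsection the learning rate is a constant $\alpha$ with $\alpha\ell<2$. We show that Theorem 1 omits no constraint for convex problems. We need two auxiliary lemmas, both stated for $\ell=1$. The first allows the losses to change with the iteration.

**Lemma 3.** *Suppose that in iteration $t<T$, SGD uses losses $f_{t,1},\dots,f_{t,n}$ on $\mathbb R^p$ with curvature in $[-m,1]$. Then some problem on $\mathbb R^{p+1}$, with fixed losses of curvature in $[-m,1]$, has the same $N_t^b$ and $R_t^b$ for all $b$ and all $t<T$. If $m=0$, its losses can be taken non-negative.*

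The second writes a contracted copy of the weights into new coordinates, using only small gradients.

**Lemma 4.** *For every $\gamma\in(0,1)$ there are $h_0,C>0$ with the following property. Let $0<\alpha<2$, and let finitely many pairs of vectors $(x_j,y_j)$ satisfy $\|y_i-y_j\|\le\gamma\|x_i-x_j\|$. Let $K$ be a positive integer with $h:=1/(\alpha K)\le h_0$. Then there are functions $f_0,\dots,f_{K-1}$ with curvature in $[0,1]$ such that the successive steps $w\mapsto w-\alpha\nabla f_t(w)$ take each $(x_j,0)$ to a point whose second block is $y_j$. All gradients along this path have norm at most $Ch(\|x_j\|+\|y_j\|)$.*

**Theorem 5.** *Fix $1\le b<B<n$, $\ell>0$ and a constant learning rate with $\kappa=\alpha\ell<2$. As the convex problem and the horizon vary, the vectors $(N^b,R^b,N^B,R^B)$ form a dense subset of $\mathcal K$.*

In particular, the conditions of Theorem 2 are necessary in the following cases.

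**Corollary 2.** *Let the learning rate be constant, with $\alpha\ell<2$.*

*(a) Given $b<B<n$, the inequality $N^B\le N^b$ holds for all convex problems and horizons if and only if $\alpha\ell\le\beta(1-\rho)$. It holds for all $b<B<n$ at once, with $n$ arbitrary, if and only if $\alpha\ell\le1/2$.*

*(b) Given $b$, the inequality $V^{b+1}\le V^b$ holds for all $n>b+1$, all convex problems and all horizons if and only if $\alpha\ell\le2/(2+\sqrt{b+1})$. The case $b=1$ shows that the constant $2-\sqrt2$ for doubling is optimal.*

The same construction shows that the two other restrictions in Theorem 2 are needed.

**Theorem 6.** *Fix $1\le b<B<n$ and $\ell>0$.*

*(a) For every constant learning rate $\alpha<2/\ell$, some convex problem has an iteration with $V_t^b=0<V_t^B$.*

*(b) Let $0<m\le\ell$. There is a constant $C'=C'(n,b,B,m,\ell)$ with the following property. For every constant learning rate $\alpha\le1/\ell$, some problem with curvature in $[-m,\ell]$ has both $V^B>V^b$ and $N^B>N^b$ at a horizon with*
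$$
\tau\le\frac1{2m}\log\frac1{\alpha\ell}+C' .
$$

## 4 Summary and Future Work

For smooth convex losses and a constant learning rate below $2/\ell$, three inequalities determine, up to closure, which accumulated variances two mini-batch sizes can produce. They give the exact learning rates up to which adding a sample, or doubling the mini-batch, never increases the accumulated variance. For smooth non-convex losses, the comparison persists for a training time that is logarithmic in the inverse learning rate, and in general no longer.

Our examples use many dimensions and specially designed losses, so the thresholds may be larger in a fixed dimension or for a particular model such as logistic regression. It would also be useful to identify neural networks for which the comparison outlasts the logarithmic horizon. Finally, the proofs need independent mini-batches and updates that are linear in the gradients. They do not cover epoch-based sampling or Adam.

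## Appendix A: Proofs

### A.1 Proofs of Results in Section 3.1

Let $f$ have curvature in $[-m,\ell]$, and put $\delta=u-v$ and $h=\nabla f(u)-\nabla f(v)$. The function $f+\frac m2\|\cdot\|^2$ is convex with $(\ell+m)$-Lipschitz gradient. Co-coercivity gives $\|h+m\delta\|^2\le(\ell+m)\langle h+m\delta,\delta\rangle$, and hence
$$
\|h\|^2\le(\ell-m)\langle h,\delta\rangle+m\ell\|\delta\|^2,\qquad \langle h,\delta\rangle\ge-m\|\delta\|^2. \tag{3}
$$
In the setting of Remark 1, integrating the Hessian along the segment gives $h=M\delta$ with $-mI\preceq M\preceq\ell I$. This also implies (3).

**Proof of Lemma 1.** Let $\delta_t=u_t-v_t$, $h_{t,i}=\nabla L_i(u_t)-\nabla L_i(v_t)$ and $\bar h_t=\frac1n\sum_ih_{t,i}$. Define
$$
D_t=\mathbb E\|\delta_t\|^2,\quad P_t=\mathbb E\langle\bar h_t,\delta_t\rangle,\quad A_t=\mathbb E\frac1n\sum_i\|h_{t,i}\|^2,\quad G_t=\mathbb E\|g_t-g_t'\|^2 .
$$
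The conditional mean of $g_t-g_t'$ given the past is $\bar h_t$, so
$$
D_{t+1}=D_t-2\alpha_tP_t+\alpha_t^2G_t. \tag{4}
$$
By (3), $(\ell-m)P_t\ge A_t-m\ell D_t$ and $P_t\ge-mD_t$. For $\lambda\ge\ell-m$, add $\lambda-\ell+m$ times the second inequality to the first. This gives
$$
\lambda P_t\ge A_t-m(\lambda+m)D_t .
$$
Let $\lambda_t=\ell\prod_{s=t}^{T-1}(1+2m\alpha_s)-m$ for $0\le t\le T$. Then
$$
0\le\ell-m\le\lambda_t\le\ell e^{2m\tau},\qquad \lambda_t=\lambda_{t+1}+2m\alpha_t(\lambda_{t+1}+m).
$$
Multiplying (4) by $\lambda_{t+1}$, we obtain
$$
\lambda_{t+1}D_{t+1}\le\lambda_tD_t-2\alpha_tA_t+\kappa\alpha_tG_t .
$$
Sum over $t<T$, and use $D_0=0$ and $\lambda_TD_T\ge0$. ∎

**Proof of Lemma 2.** Let $U_k$ map functions on $k$-subsets of $[n]$ to functions on $(k+1)$-subsets by $(U_k\varphi)(S)=\sum_{i\in S}\varphi(S\setminus\{i\})$. Counting the common supersets and the common subsets of two $k$-subsets gives
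$$
U_k^\top U_k=U_{k-1}U_{k-1}^\top+(n-2k)I .
$$
Both $U_k$ and $U_k^\top$ preserve the property of having sum zero. Let $\nu_k$ be their common squared operator norm on such functions, with $\nu_0=0$. The identity gives $\nu_k\le\nu_{k-1}+n-2k$, so $\nu_k\le k(n-k-1)$.

Conditional expectation given a uniform superset with one more element is the operator $U_k/(k+1)$. With respect to the uniform probability measures, its squared norm on centered functions is at most
$$
\frac{k(n-k-1)}{(k+1)^2}\cdot\frac{\binom nk}{\binom n{k+1}}=\frac{k(n-k-1)}{(k+1)(n-k)}=\frac{c_{k+1}}{c_k}.
$$
Compose these operators for $k=b,\dots,B-1$. The result is $\Pi\varphi=\mathbb E[\varphi(\mathcal B^b)\mid\mathcal B^B]$. It preserves constants, and it maps centered functions to centered functions with norm at most $\rho$.

For $t$ independent pairs of mini-batches, the conditional expectation is $\Pi^{\otimes t}$. Split each factor into constants and centered functions. The operator respects the resulting orthogonal decompositions, and its norm is at most $\rho$ on every summand other than the constants. Applying this to each coordinate of $X$ and using the Cauchy–Schwarz inequality gives
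$$
\mathbb E\langle X-\mathbb EX,Y-\mathbb EY\rangle\le\rho\sqrt{\operatorname{var}X\,\operatorname{var}Y}.
$$
The lemma follows because $\mathbb E\|X-Y\|^2\ge\operatorname{var}(X-Y)$. ∎

**Proof of Theorem 1.** For two independent runs of size $b$, we have $A_t\ge\mathbb E\|\bar h_t\|^2=2R_t^b$ and $G_t=2V_t^b$. Lemma 1 gives $2R^b\le\kappa V^b$. The same argument applies to $B$.

Now take the nested coupling with $u_t=w_t^b$ and $v_t=w_t^B$. Write $A_t=H_t+S_t$, where
$$
H_t=\mathbb E\|\bar h_t\|^2,\qquad S_t=\mathbb E\frac1n\sum_i\|h_{t,i}-\bar h_t\|^2 .
$$
Let $\tilde g_t=\frac1B\sum_{i\in\mathcal B_t^B}\nabla L_i(w_t^b)$. This is the conditional mean of $g_t^b$ given the past and $\mathcal B_t^B$. Hence $g_t^b-\tilde g_t$ is orthogonal in $L^2$ to $\tilde g_t-g_t^B$, and its second moment is $(c_b-c_B)\mathbb E\sigma^2(w_t^b)=\epsilon^2N_t^b$. The vector $\tilde g_t-g_t^B$ is the average of $h_{t,i}$ over $\mathcal B_t^B$. Therefore
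$$
G_t=H_t+c_BS_t+\epsilon^2N_t^b, \tag{5}
$$
and Lemma 1 becomes
$$
\sum_{t<T}\alpha_t\big[(2-\kappa)H_t+(2-\kappa c_B)S_t\big]\le\kappa\epsilon^2N^b. \tag{6}
$$

Lemma 2 gives $H_t\ge Q(R_t^b,R_t^B)$. Next, regard the centered sample gradients of each run as square-integrable functions of the mini-batches and of a uniform index $i$. The triangle inequality gives
$$
S_t\ge\Big(\sqrt{N_t^B/c_B}-\sqrt{N_t^b/c_b}\Big)^2=\beta\Big(\sqrt{N_t^B}-\rho\sqrt{N_t^b}\Big)^2 .
$$
With $q_t=(N_t^b,R_t^b,N_t^B,R_t^B)$, it follows that
$$
0\le\Phi_k(q_t)\le(2-k)H_t+(2-kc_B)S_t\qquad\text{for all }k\in[0,2]. \tag{7}
$$
By convexity, homogeneity, (6) and (7),
$$
\Phi_\kappa\Big(\sum_{t<T}\alpha_tq_t\Big)\le\sum_{t<T}\alpha_t\Phi_\kappa(q_t)\le\kappa\epsilon^2N^b. \tag{8}
$$
This is the third inequality in (2). ∎

Let $\kappa_1=2\epsilon/(1+2\epsilon)$. By (1), $\kappa_0\le\kappa_1<1$. Theorems 2 and 4 rest on the following elementary inequality.

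**Lemma 5.** *For $0\le k\le\kappa_1$ and every $q=(N,R,N',R')\in[0,\infty)^4$,*
$$
\Phi_k(q)\ge\kappa_1\big[\epsilon^2N+(1+\epsilon)(N'+R'-N-R)\big].
$$

*Proof.* Since $\Phi_k$ is non-increasing in $k$, we may take $k=\kappa_1$. Put $x=\sqrt{N'}-\rho\sqrt N$ and $\Gamma=(1+\epsilon-\epsilon^2)/\epsilon^3$. Direct calculation, together with $\beta\ge\epsilon^{-2}$ from (1), gives
$$
(2-\kappa_1)\epsilon=\kappa_1(1+\epsilon),\qquad 2\beta-\kappa_1\ge\frac2{\epsilon^2}-\kappa_1=\kappa_1(1+\epsilon)\Gamma .
$$
Moreover,
$$
Q(R,R')-\epsilon(R'-R)=\Big(\sqrt{(1+\epsilon)R}-\sqrt{(1-\epsilon)R'}\Big)^2\ge0 .
$$
Thus $\Phi_{\kappa_1}(q)\ge\kappa_1(1+\epsilon)(R'-R+\Gamma x^2)$. Since $\Gamma-1=(1+\epsilon)\rho^2/\epsilon^3>0$, the Cauchy–Schwarz inequality yields
$$
N'=(x+\rho\sqrt N)^2\le\Gamma x^2+\frac{\Gamma}{\Gamma-1}\rho^2N=\Gamma x^2+N-\frac{\epsilon^2}{1+\epsilon}N .
$$
Substituting this lower bound on $\Gamma x^2$ proves the lemma. ∎

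**Proof of Theorem 2 and Corollary 1.** (a) Suppose that $\kappa\le\beta(1-\rho)$ and $N^B>N^b$. For $q=(N^b,R^b,N^B,R^B)$ we get
$$
\Phi_\kappa(q)>(2\beta-\kappa)(1-\rho)^2N^b\ge\beta(1+\rho)(1-\rho)^2N^b\ge\kappa\epsilon^2N^b ,
$$
which contradicts Theorem 1. Also, $\beta(1-\rho)=\beta\epsilon^2/(1+\rho)>(B-b)/2$ by (1).

(b) Lemma 5 and Theorem 1 give
$$
\kappa_1(1+\epsilon)(V^B-V^b)\le(\kappa-\kappa_1)\epsilon^2N^b\le0. \tag{9}
$$

For Corollary 1, note that $\kappa_0$ increases with $B/b$. It equals $1/2$ at $B/b=4/3$, it equals $2-\sqrt2$ at $B/b=2$, and it equals $2/(2+\sqrt{b+1})$ at $B=b+1$. ∎

**Proof of Theorem 3.** The case $b=n$ is trivial. For $b<n$, the derivation of (6) remains valid with $B=n$, $c_B=0$ and $\epsilon=1$. It gives
$$
\sum_{t<T}\alpha_t(H_t+S_t)\le\frac\kappa{2-\kappa}N^b .
$$
Since $w_t^n$ is deterministic, $R_t^b\le H_t$. The triangle inequality used above gives $\big(\sqrt{N_t^b}-\sqrt{c_b}\,\sigma(w_t^n)\big)^2\le c_bS_t\le S_t$. The planar vectors $\big(\sqrt{N_t^b},\sqrt{R_t^b}\big)$ and $\big(\sqrt{c_b}\,\sigma(w_t^n),0\big)$ are thus within distance $\sqrt{H_t+S_t}$, and so are their norms. Square and sum over $t$ with weights $\alpha_t$. ∎

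**Proof of Remark 2.** The update rule enters the preceding proofs only through Lemma 1, so it suffices to prove that lemma. Let $\pi_t$ be the difference of the two momentum vectors. Put $\Delta_t=g_t-g_t'$ and $\zeta_t=\delta_t-\frac{\alpha\theta}{1-\theta}\pi_t$. Then $\zeta_0=0$ and $\zeta_{t+1}=\zeta_t-\alpha\Delta_t$, so
$$
0\le\mathbb E\|\zeta_T\|^2=\sum_{t<T}\Big[-2\alpha P_t+\frac{2\alpha^2\theta}{1-\theta}\mathbb E\langle\Delta_t,\pi_t\rangle+\alpha^2G_t\Big].
$$
Convexity gives $\|\pi_{t+1}\|^2\le\theta\|\pi_t\|^2+(1-\theta)\|\Delta_t\|^2$, and hence $\sum_{t<T}\|\pi_t\|^2\le\sum_{t<T}\|\Delta_t\|^2$. It follows that $\sum_t\mathbb E\langle\Delta_t,\pi_t\rangle\le\sum_tG_t$. Together with $A_t\le\ell P_t$, this gives $2\sum_tA_t\le\alpha\ell\frac{1+\theta}{1-\theta}\sum_tG_t$. ∎

### A.2 Proofs of Results in Section 3.2

**Proof of Theorem 4.** (a) Let $\Lambda=\sqrt{B/(B-b)}>1$. If $\kappa>\kappa_0$, then $2\kappa\Lambda>4\Lambda/(2+\Lambda)>1$ and there is nothing to prove.

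Otherwise, let $E$ be the set of $t<T$ with $V_t^B>V_t^b$. Lemma 5 gives $\Phi_\kappa(q_t)\ge\kappa_0\epsilon^2N_t^b$ for $t\in E$. All terms of the sum in (8) are non-negative, so
$$
\sum_{t\in E}\alpha_tN_t^b\le\frac\kappa{\kappa_0}N^b\le\kappa\Big(1+\frac\Lambda2\Big)V^b .
$$
Add $R^b\le\kappa V^b/2$, and use $(3+\Lambda)/2\le2\Lambda$.

(b) The assumption implies $\alpha_t\ell<1$. Under the nested coupling, (3) and (5) give $A_t\le\ell P_t$ and $G_t\le A_t+\epsilon^2N_t^b$. By (4), $D_{t+1}\le D_t+\alpha_t^2\epsilon^2N_t^b$. Since the gradients are $\ell$-Lipschitz, (7) gives
$$
\Phi_{\kappa_1}(q_t)\le2A_t\le2\ell^2D_t\le2\ell^2\epsilon^2c_b\sigma_+^2\sum_{s<t}\alpha_s^2\le\kappa_0\epsilon^2c_b\sigma_-^2\le\kappa_1\epsilon^2N_t^b .
$$
Lemma 5 now gives $V_t^B\le V_t^b$.

(c) Let $\mu>0$ be the strong convexity constant. Apply one step, with a common mini-batch, to two points. By (3), their expected squared distance is multiplied by at most $1-\alpha(2-\alpha\ell)\mu<1$. The transition kernel of each run is therefore a strict contraction in the 2-Wasserstein distance, as in Dieuleveut et al. (2020). The law of each run converges in that distance to a stationary law.

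The functions $\nabla L$ and $\sigma$ are Lipschitz, so $q_t$ converges to some $q=(N,R,N',R')$. The averages $\frac1T\sum_{t<T}q_t$ lie in the closed cone $\mathcal K$, and hence so does $q$.

Suppose that $N=0$. Then $R=0$ by (2), so $\nabla L$ is almost surely constant under the stationary law of the run of size $b$. Its mean is zero by stationarity, so this law is the point mass at $w^*$. But then $N=c_b\sigma^2(w^*)>0$, a contradiction. Thus $N>0$. Since $\kappa<\kappa_1$, the argument for (9) applied to $q$ gives $N'+R'<N+R$. ∎

### A.3 Proofs of Results in Section 3.3

We use the following result.

**Interpolation theorem** (Taylor et al., 2017, Corollary 1). *Let $(x_j,g_j,f_j)$ be finitely many triples, each consisting of a point, a vector and a number, and let $\ell'>0$. There is a convex function $f$ on the whole space, with $\ell'$-Lipschitz gradient, such that $f(x_j)=f_j$ and $\nabla f(x_j)=g_j$ for all $j$, if and only if*
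$$
f_i-f_j-\langle g_j,x_i-x_j\rangle-\frac1{2\ell'}\|g_i-g_j\|^2\ge0\qquad\text{for all }i,j. \tag{10}
$$

**Proof of Lemma 3.** Let $W_t$ be the finite set of points that can be reached in iteration $t$ with any mini-batch size. Let $z_t=Z(1-\alpha/2)^t$, where $Z>0$ will be large. For each $i$ and $t<T$, the function
$$
F_{t,i}(w,z)=f_{t,i}(w)+\frac{z^2}4+\frac m2\big(\|w\|^2+z^2\big)
$$
is convex with $(1+m)$-Lipschitz gradient. Fix $i$, and collect the values and gradients of $F_{t,i}$ at the points $(w,z_t)$ with $w\in W_t$ and $t<T$.

We check (10) with $\ell'=1+m$. Two triples with the same $t$ satisfy it because they come from one function. For times $s\ne t$, the left side of (10) is the sum of a term that does not depend on $Z$ and
$$
\frac\nu2\Big(1-\frac\nu{1+m}\Big)(z_s-z_t)^2,\qquad \nu=m+\tfrac12 .
$$
The latter is a positive multiple of $Z^2$. There are finitely many inequalities, so for large $Z$ they all hold, for every $i$.

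Let $F_i$ be an interpolating function and put $L_i=F_i-\frac m2\|\cdot\|^2$. Then $L_i$ has curvature in $[-m,1]$, and
$$
\nabla L_i(w,z_t)=(\nabla f_{t,i}(w),\,z_t/2)\qquad\text{for }w\in W_t .
$$
By induction, SGD started at $(w_0,Z)$ follows the given process in the first block and equals $z_t$ in the last coordinate. That coordinate contributes no variance.

If $m=0$, add the triple $(0,0,0)$ before choosing $Z$. Its last coordinate differs from every $z_t$, so the same argument applies. Each $L_i$ then has minimum value zero. ∎

**Proof of Lemma 4.** Let $\eta=(1-\gamma^2)/2$ and $\phi(s)=\sqrt{1-\gamma^2s^2-\eta s}$. This function is smooth and positive on $[0,1]$, with $\phi(0)=1$ and $-\phi(s)\phi'(s)=\gamma^2s+\eta/2$.

Fix $t<K$ and put $s=t/K$. Since $1/K=\alpha h\le2h$,
$$
\lambda:=\frac{\phi(s)-\phi(s+1/K)}\alpha=-h\phi'(s)+O(h^2),
$$
where the implied constants depend only on $\gamma$. At the point $(\phi(s)x_j,\,sy_j)$, prescribe the gradient $(\lambda x_j,\,-hy_j)$ and the value
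$$
\tfrac12\lambda\phi(s)\|x_j\|^2-\tfrac12hs\|y_j\|^2 .
$$
Twice the left side of (10), with $\ell'=1$, equals
$$
\lambda(\phi(s)-\lambda)\|x_i-x_j\|^2-h(s+h)\|y_i-y_j\|^2\ge\Big(\frac{\eta h}2-O(h^2)\Big)\|x_i-x_j\|^2 .
$$
This is non-negative once $h\le h_0(\gamma)$, so an interpolating function $f_t$ exists. Its gradient step replaces $s$ by $s+1/K$ in the point $(\phi(s)x_j,sy_j)$. After $K$ steps the second block is $y_j$. The bound on the gradients follows from $\lambda=O(h)$. ∎

**Common parts of the constructions.** Dividing the losses by $\ell$ and multiplying the learning rate by $\ell$ preserves the iterates, $\alpha\ell$ and $m\tau$. It multiplies all accumulated variances by one constant. We may therefore take $\ell=1$.

Replacing $L_i(w)$ by $\lambda^2L_i(w/\lambda)$ and $w_0$ by $\lambda w_0$ preserves the curvature bounds and multiplies all variances by $\lambda^2$. The set of attainable vectors is thus invariant under positive scaling.

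By Lemma 3, the losses may depend on the iteration. We start from $w_0=0$ and call a coordinate *fresh* if no earlier loss depends on it, so that it still equals zero. Each loss below depends only on the coordinates that are named.

Let $\xi_i=\sqrt{n/(n-1)}\,(e_i-\mathbf 1/n)\in\mathbb R^n$. These are unit vectors with sum zero. Write $\xi_{\mathcal B}$ for their average over $\mathcal B$. For $|\mathcal B|=b$ and $|\mathcal B'|=B$,
$$
\|\xi_{\mathcal B}\|^2=c_b,\qquad\|\xi_{\mathcal B'}\|^2=c_B,\qquad\langle\xi_{\mathcal B},\xi_{\mathcal B'}\rangle=\frac n{n-1}\Big(\frac{|\mathcal B\cap\mathcal B'|}{bB}-\frac1n\Big)\le c_B. \tag{11}
$$
We use three operations.

*Copy.* Apply Lemma 4 with a fresh second block, giving all samples the same loss. This adds nothing to $N^b$ and $N^B$. It adds at most $C^2h\max_j(\|x_j\|+\|y_j\|)^2$ to each of $R^b$ and $R^B$.

*Start.* Take one step with the losses $-a_0\langle\xi_i,x\rangle$ on a fresh block $x\in\mathbb R^n$, where $a_0>0$. The two runs move to $\alpha a_0\xi_{\mathcal B}$ and $\alpha a_0\xi_{\mathcal B'}$. By (11), these points are at distance at least $\alpha a_0\sqrt{c_b-c_B}$. For any $M$ with $|M|\le\frac12\alpha a_0\sqrt{c_b-c_B}$, a copy with $\gamma=1/2$ then produces a scalar coordinate $z$ that equals $0$ in the run of size $b$ and $M$ in the run of size $B$. We call $z$ the *marker*. It is deterministic in each run.

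*Injection.* Let $a\ge0$ and $\mu\in(0,1)$. On the marker $z$ and a fresh block $x\in\mathbb R^n$, take one step with
$$
f_i(z,x)=\tfrac12\Big(\sqrt\mu\,z-\sqrt{1-\mu}\,\langle\xi_i,x\rangle\Big)^2-a\langle\xi_i,x\rangle .
$$
The Hessian is the outer product of a unit vector with itself, so the curvature is in $[0,1]$. With $a(z)=a+\sqrt{\mu(1-\mu)}\,z$, we have $\nabla f_i(z,0)=(\mu z,-a(z)\xi_i)$. The step therefore leads to
$$
\big((1-\alpha\mu)z,\ \alpha\,a(z)\,\xi_{\mathcal B}\big).
$$
For a run of size $k$, this iteration has $N_t^k=c_k\,a(z)^2$ and $R_t^k=0$.

**Proof of Theorem 5.** Here $\kappa=\alpha$. The attainable vectors lie in $\mathcal K$ by Theorem 1. The point $(c_b,0,c_B,0)$ satisfies all inequalities in (2) strictly. By convexity, such points are dense in $\mathcal K$. It suffices to approximate an arbitrary $q=(N,R,N',R')$ that satisfies (2) strictly.

Define
$$
a=\sqrt{\frac N{c_b}},\qquad a'=\sqrt{\frac{N'}{c_B}},\qquad r=\sqrt{\frac{\alpha(2-\alpha)R}{c_b}},\qquad r'=\sqrt{\frac{\alpha(2-\alpha)R'}{c_B}} .
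$$
The first two inequalities in (2) say that $r<\alpha a$ and $r'<\alpha a'$. Since $\beta(\sqrt{N'}-\rho\sqrt N)^2=(a'-a)^2$, the third says that
$$
\alpha(2-\alpha)Q(R,R')+2\alpha(a'-a)^2<\alpha^2Q(N,N').
$$
Let $M=(a'-a)/\sqrt{\mu(1-\mu)}$. As $\mu\to0$, the quantity $M^2-(1-\alpha\mu)^2M^2$ tends to $2\alpha(a'-a)^2$. We can therefore fix $\mu$ so that
$$
M^2+\alpha(2-\alpha)Q(R,R')<(1-\alpha\mu)^2M^2+\alpha^2Q(N,N'). \tag{12}
$$
Use the start operation, with $a_0$ large enough, to create a marker with values $0$ and $M$. Then perform the following cycle.

*Step 1.* Make an injection with parameters $a$ and $\mu$. Since $a(0)=a$ and $a(M)=a'$, it adds $\alpha(N,0,N',0)$ to the accumulated vector.

*Step 2.* Copy the marker and the injected block according to the map
$$
(0,\ \alpha a\xi_{\mathcal B})\mapsto(0,\ r\xi_{\mathcal B}),\qquad\big((1-\alpha\mu)M,\ \alpha a'\xi_{\mathcal B'}\big)\mapsto(M,\ r'\xi_{\mathcal B'}),
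$$
where $\mathcal B$ and $\mathcal B'$ range over all subsets of sizes $b$ and $B$.

We check that this map strictly reduces every distance. For two different mini-batches of the same size, this follows from $r<\alpha a$ and $r'<\alpha a'$. For mini-batches of different sizes, let $\omega=\langle\xi_{\mathcal B},\xi_{\mathcal B'}\rangle$. The squared distance before the map minus the squared distance after it is an affine function of $\omega$, with slope $-2(\alpha^2aa'-rr')<0$. At $\omega=c_B$ it equals the right side of (12) minus the left side, which is positive. By (11), it is positive for every pair.

There are finitely many points, so Lemma 4 applies with some $\gamma<1$. The variance added by the copy is arbitrarily small when $K$ is large.

*Step 3.* On the new block $x\in\mathbb R^n$, take $J$ steps with all losses equal to $\frac12\|x\|^2$. The gradients of the run of size $b$ are $(1-\alpha)^jr\xi_{\mathcal B}$ for $0\le j<J$. They add nothing to $N^b$, and they add
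$$
\alpha r^2c_b\sum_{j<J}(1-\alpha)^{2j}
$$
to $R^b$. As $J\to\infty$, this tends to $\alpha R$. In the same way, the contribution to $R^B$ tends to $\alpha R'$.

One cycle thus adds a vector $\tilde q$ that can be made arbitrarily close to $\alpha q$. It ends with a new marker whose values are again $0$ and $M$, so it can be repeated on fresh coordinates. After $k$ cycles the accumulated vector is $q_{\rm start}+k\tilde q$, where $q_{\rm start}$ does not depend on $k$. Scale this vector by $1/(\alpha k)$ and let $k\to\infty$. This shows that $\tilde q/\alpha$, and hence $q$, lies in the closure of the attainable set. ∎

**Proof of Corollary 2.** Sufficiency is Theorem 2. By Theorem 5, necessity follows once we find a point of $\mathcal K$ that strictly violates the inequality in question.

(a) The point $(1,0,1,0)$ satisfies the first two inequalities in (2) strictly. It satisfies the third strictly when $(2\beta-\kappa)(1-\rho)<\kappa(1+\rho)$, that is, when $\kappa>\beta(1-\rho)$. A small increase of $N'$ then gives the required point.

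For $B=b+1$ and $n\to\infty$, the threshold $\beta(1-\rho)$ tends to $b+1-\sqrt{b(b+1)}$. This tends to $1/2$ as $b\to\infty$, which proves the second claim.

(b) Let $B=b+1$ and $\kappa>2/(2+\sqrt{b+1})$. We first give the constants their limiting values as $n\to\infty$, namely $\epsilon^2=1/\beta=1/(b+1)\le1/2$. Then $\kappa>2\epsilon/(1+2\epsilon)$. Take
$$
N=(1-\epsilon^2)(1+\epsilon)^2,\qquad R=\tfrac12\epsilon(1-\epsilon)(1-2\epsilon^2),
$$
$$
N'=(1+\epsilon-\epsilon^2)^2,\qquad R'=\tfrac12\epsilon(1+\epsilon)(1-2\epsilon^2).
$$
We have $N+R=N'+R'$, $\sqrt{N'}-\rho\sqrt N=\epsilon^3$ and $Q(R,R')=\epsilon^3(1-2\epsilon^2)$. Consequently,
$$
\kappa\epsilon^2N-\Phi_\kappa(q)=\epsilon^2(1-\epsilon)(1+2\epsilon)\big(\kappa(1+2\epsilon)-2\epsilon\big)>0 .
$$
Since $1+\epsilon-\epsilon^2\ge(1+2\epsilon)/2$, we also have
$$
2R\le2R'\le\epsilon(1+\epsilon-\epsilon^2)\le\frac{2\epsilon}{1+2\epsilon}N'<\kappa(N'+R')=\kappa(N+R).
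$$
All three inequalities in (2) are therefore strict. They remain so after a small increase of $N'$ and, by continuity of the constants, for all large finite $n$. The resulting point has $N'+R'>N+R$. ∎

**Proof of Theorem 6.** (a) Create a marker with $M\ne0$, and make an injection with $a=0$ and $\mu=1/2$. In that iteration, $V_t^b=0$ and $V_t^B=c_BM^2/4>0$.

(b) We have $\ell=1$ and $\alpha\le1$. The constants below depend only on $n,b,B$ and $m$.

Use the start operation with $a_0=1$, $M=\frac\alpha2\sqrt{c_b-c_B}$ and $K=\lceil1/(\alpha h_0)\rceil$. It takes bounded training time and contributes at most $C_1\alpha$ to $V^b$, for some constant $C_1$. Fix $Y>0$ with $c_BY^2>16C_1$.

Next take $J$ steps with all losses equal to $-\frac m2z^2$, where $J\ge0$ is the least integer with $(1+\alpha m)^JM\ge Y\sqrt\alpha$. These steps multiply the marker by $(1+\alpha m)^J$ and add no variance. Since $\alpha/\log(1+\alpha m)\le1/m+\alpha$ and $\alpha\log(1/\alpha)$ is bounded,
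$$
\alpha J\le\alpha+\Big(\frac1m+\alpha\Big)\Big(\frac12\log\frac1\alpha+O(1)\Big)=\frac1{2m}\log\frac1\alpha+O(1).
$$

Finally, make $\lceil1/\alpha\rceil$ injections with $a=0$ and $\mu=1/2$, each on a fresh block. They take training time at most $2$. In the run of size $b$, the marker is zero and no variance is added. In the run of size $B$, the marker is at least $Y\sqrt\alpha/2$ before each injection, because $(1-\alpha/2)^j\ge1/2$ for $j\le1/\alpha$. Each injection therefore has $N_t^B\ge c_BY^2\alpha/16$, and
$$
V^B\ge N^B\ge\frac{c_BY^2\alpha}{16}>C_1\alpha\ge V^b\ge N^b .
$$
The total training time is at most $\frac1{2m}\log\frac1\alpha+O(1)$. Lemma 3 turns the construction into a problem with fixed losses of curvature in $[-m,1]$. ∎
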